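# A short proof of strong consistency for spectral clustering on network-adjusted covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clustering on network-adjusted covariates was proposed by Hu & Wang (2024) for networks that contain both dense and very sparse communities. Their main result is a row-wise singular vector bound, from which they obtain exact recovery of every node that is dense or has a correctly specified covariate. We give a short, self-contained proof of both conclusions. It uses only scalar tail bounds and Weyl's inequality. It needs no spectral bound on the adjacency matrix, no $\sin\Theta$ theorem, no leave-one-out construction and no separate perturbation result for mis-specified nodes. The printed statement leaves the mis-specified covariates in dense communities unrestricted, and we show that it is false in that generality. We prove it with the rank condition also imposed on the actual covariate means. This is automatic when at most a small constant fraction of the dense nodes are mis-specified.

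## 1 Introduction

Community detection asks for the hidden groups of nodes in a network. When a community has expected degrees well below $\log n$, its edges do not determine all of its labels, and node covariates have to supply the rest. For spectral methods with covariates, Binkiewicz et al. (2017) bounded the proportion of misclassified nodes, and Abbe et al. (2022) obtained exact recovery for two communities.

Hu & Wang (2024) allow dense and sparse communities to coexist. They replace each covariate by a weighted sum of itself and the covariates of its neighbours, and cluster the normalized rows of the leading left singular vectors of the resulting matrix $Y$. Their Theorem 2 controls these rows uniformly, and their Theorem 3 deduces strong consistency. They describe the proof as a random matrix analysis combined with a new "stacking" result for singular vectors, which handles the mis-specified nodes. That proof is in a supplement which we have not seen, so our comparison rests on this description. We know of no later proof.

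Row-wise control of singular vectors is commonly obtained by leave-one-out arguments (Abbe et al., 2020), or by matrix decompositions combined with $\sin\Theta$ bounds (Cape et al., 2019; Pensky, 2024). Much less is needed here. A row of a sparse adjacency matrix is dominated by noise, but a row of $Y$ is already close to a positive multiple of a vector that depends only on the community. The singular vectors are obtained by applying a single linear map to all the rows, so they inherit this property.

Two choices keep the argument short. First, we compare $Y$ with a matrix built from the realized node weights, so these weights need only have the right order of magnitude. Secondly, we work with an explicit orthonormal basis of the column space of that matrix. The cluster centres are then orthonormal by construction, and the mis-specified sparse nodes enter through one term in a sum of squares.

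The ingredients have precedents. The closest is Cape et al. (2019), who also start from the identity $\hat\Xi=Y\hat U\hat\Lambda^{-1}$ and align by a polar factor. Our Lemma 5 is a cruder relative of their Theorem 3.7, with a direct proof. The explicit basis is standard for degree-corrected blockmodels (Qin & Rohe, 2013; Lei & Rinaldo, 2015). Concentration of neighbour-averaged covariates is used by Baranwal et al. (2021) to study graph convolution. The $k$-means step is of the kind found in Lyzinski et al. (2014).

Two points in the original statement need care. Some restriction on mis-specification in dense communities is necessary, because a dense node is identified through the covariates of its neighbours. Also, the constant in the unscaled row-wise bound must in general depend on the density threshold. We prove that bound with the sharp dependence, along with a rescaled bound whose constant is uniform. Section 3 gives the statements and an example for each point. All proofs are in the supplementary material at the end.

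## 2 Methodology

### 2.1 Notation

The data are a symmetric adjacency matrix $A\in\{0,1\}^{n\times n}$ with zero diagonal and covariates $x_1,\dots,x_n\in\mathbb R^p$. Node $i$ has degree $d_i$ and label $\ell(i)\in[K]=\{1,\dots,K\}$. The average degree is $\bar d$, and $\mathcal V_k$ is the set of nodes with label $k$.

For a matrix $Z$, we write $Z'$ for its transpose, $Z_i$ for its $i$th row as a column vector, $\lambda_k(Z)$ for its $k$th largest singular value and $\|Z\|=\lambda_1(Z)$. Vector norms are Euclidean, and $e_1,\dots,e_K$ is the standard basis of $\mathbb R^K$.

### 2.2 Spectral clustering on network-adjusted covariates

Hu & Wang (2024) define $Y\in\mathbb R^{n\times p}$ by its rows
$$
y_i=\alpha_ix_i+\sum_{j}A_{ij}x_j,\qquad \alpha_i=\frac{\bar d\,\log n}{2(d_i+\log n)}. \tag{1}
$$

**Algorithm 1.**

1. Compute the matrix $\hat\Xi\in\mathbb R^{n\times K}$ of the top $K$ left singular vectors of $Y$.
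2. Set $\hat R_i=\hat\Xi_i/\|\hat\Xi_i\|$, leaving zero rows at zero.
3. Choose centres $z_1,\dots,z_K$ that minimize $\sum_i\min_k\|\hat R_i-z_k\|^2$.
4. Let $\hat\ell(i)$ be the index of the centre nearest to $\hat R_i$, with ties going to the smallest index.

## 3 Theoretical guarantee

### 3.1 Degree-corrected stochastic blockmodel with covariates

The labels are fixed, and $K$ and $p$ are constants. The network follows the degree-corrected blockmodel (Karrer & Newman, 2011): the $A_{ij}$ with $i<j$ are independent Bernoulli variables with means
$$
\omega_{ij}=\theta_i\theta_jP\{\ell(i),\ell(j)\}.
$$
The matrix $P$ is symmetric and is scaled to have entries in $[0,1]$. We define $\omega_{ii}$ by the same formula and put $\theta_{\max}=\max_i\theta_i$.

Fix constants $c_0\in(0,1]$ and $c_s>0$. Each community is either *dense*, with $\theta_i\ge c_0\theta_{\max}$ for all its nodes, or *sparse*, with $n\theta_i\theta_{\max}\le c_s\log n$ for all its nodes. The corresponding node sets are $\mathcal D$ and $\mathcal S$. We number the dense communities first, and write $P_{\mathcal D}$ for their submatrix of $P$.

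The covariates are independent of each other and of $A$. Outside a set $\mathcal M$ of mis-specified nodes, $x_i$ has distribution $F_{\ell(i)}$. On $\mathcal M$ its distribution is arbitrary. Let $\mu_k$ be the mean of $F_k$, and let $\tilde E(X)$ be the $n\times p$ matrix with rows $\mu_{\ell(i)}$. The set of good nodes and the proportion of other nodes are
$$
\mathcal G=\mathcal D\cup(\mathcal S\setminus\mathcal M),\qquad \epsilon=|\mathcal G^c|/n .
$$

With the constants made explicit, the conditions of Hu & Wang are as follows.

- (i) $P_{\mathcal D}$ has full rank, with smallest singular value at least $c_0$.
- (ii) $\|x_i\|\le R$ almost surely for all $i$. With probability $1-O(1/n)$, $\|x_i-\mu_{\ell(i)}\|\le\delta_XR$ for all $i\in\mathcal S\cap\mathcal G$.
- (iii) $\lambda_K\{\tilde E(X)\}\ge c_0\sqrt n\,R$.
- (iv) $|\mathcal V_k|\ge c_0n$ for every $k$.

Condition (iii) concerns the nominal means $\mu_k$. The means that actually enter $Y$ are
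$$
m_k=\frac{\sum_{j\in\mathcal V_k}\theta_jE(x_j)}{\sum_{j\in\mathcal V_k}\theta_j}\quad(k\text{ dense}),\qquad m_k=\mu_k\quad(k\text{ sparse}).
$$
Let $M$ and $M^*$ be the $K\times p$ matrices with rows $m_k$ and $\mu_k$. We require that mis-specification does not destroy the rank.

- (v) $\lambda_K(M)\ge c_0R/2$.

**Remark 1.** Condition (v) follows from (ii)–(iv) whenever $|\mathcal M\cap\mathcal D|\le c_0^3n/4$. Indeed, $\lambda_K\{\tilde E(X)\}\le\sqrt n\,\lambda_K(M^*)$, so (iii) gives $\lambda_K(M^*)\ge c_0R$, while
$$
\|M-M^*\|\le\sum_k\|m_k-\mu_k\|\le \frac{2R\,|\mathcal M\cap\mathcal D|}{c_0^2n}\le\frac{c_0R}2 .
$$
Condition (v) can also hold when every dense node is mis-specified. Example 1 shows that it cannot be dropped.

### 3.2 Consistency of spectral clustering on network-adjusted covariates

Let $\alpha_i^*$ be given by (1) with $\bar d$ and $d_i$ replaced by their expectations. The oracle matrix $\Omega_{\mathcal G}$ of Hu & Wang has rows $\sum_{j\in\mathcal D}\omega_{ij}\mu_{\ell(j)}$ on $\mathcal D$, rows $\alpha_i^*\mu_{\ell(i)}$ on $\mathcal S\cap\mathcal G$, and zero rows elsewhere. Let $\Xi\in\mathbb R^{n\times K}$ be its left singular matrix.

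To describe $\Xi$, put $h_k=\sum_{j\in\mathcal V_k}\theta_j/(n\theta_{\max})\in[c_0^2,1]$ for dense $k$, and define the $K\times K$ matrix $T$ and the weights $t^*$ by
$$
T=\begin{pmatrix}P_{\mathcal D}\,\mathrm{diag}(h)&0\\0&I\end{pmatrix},\qquad
t_i^*=\begin{cases}n\theta_i\theta_{\max},&i\in\mathcal D,\\ \alpha_i^*,&i\in\mathcal S.\end{cases} \tag{2}
$$
By (i), $\lambda_K(T)\ge c_0^3$. Grouping the sum over $j$ by community shows that every good row of $\Omega_{\mathcal G}$ equals $t_i^*(TM^*)_{\ell(i)}$. Matrices of this form have an explicit basis.

**Lemma 1 (Basis for an oracle matrix).** *Suppose that every community contains a good node. Let $t_1,\dots,t_n>0$, and let $B\in\mathbb R^{K\times p}$ have rank $K$. Put*
$$
N_k=\Bigl(\sum_{j\in\mathcal V_k\cap\mathcal G}t_j^2\Bigr)^{1/2},\qquad w_i=t_i/N_{\ell(i)} .
$$
*Let $Z$ and $Q$ have rows $Z_i=t_iB_{\ell(i)}$ and $Q_i=w_ie_{\ell(i)}$ on $\mathcal G$, and zero rows elsewhere. Then the columns of $Q$ are an orthonormal basis of the column space of $Z$, and $\lambda_K(Z)\ge\lambda_K(B)\min_kN_k$.*

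The basis $Q$ does not depend on $B$. For this reason the difference between $M$ and $M^*$ contributes no error term below.

**Theorem 2 (Row-wise singular vector bound).** *Assume (i)–(v). There are positive constants $\eta_0$, $n_0$ and $C$, depending only on $c_0$, $c_s$ and $p$, with the following property. Suppose that*
$$
n\ge n_0,\qquad n\theta_{\max}^2\ge C_\theta\log n,\qquad \eta:=\delta_X+\sqrt\epsilon+1/\sqrt{C_\theta}\le\eta_0 . \tag{3}
$$
*Then, with probability $1-O(1/n)$, there are an orthogonal matrix $O$ and scalars $s_i\in[1/C,C]$, equal to $1$ on $\mathcal D$, such that*
$$
\max_{i\in\mathcal G}\|\hat\Xi_i-s_iO\Xi_i\|\le C\eta/\sqrt n \tag{4}
$$
*and*
$$
\max_{i\in\mathcal G}\|\hat\Xi_i-O\Xi_i\|\le C_1\bigl(\delta_X+\sqrt\epsilon+1/\sqrt{C_\theta}\bigr)/\sqrt n, \tag{5}
$$
*where $C_1=C\sqrt{C_\theta}$. If also $E(d_i)\le c_*\log n$ on $\mathcal S$, for a certain $c_*>0$ depending only on $C_\theta$, then (5) holds with $C_1=C$.*

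With the thresholds $\delta_0=\eta_0/3$, $\epsilon_0=\eta_0^2/9$ and $C_\theta=9/\eta_0^2$, inequality (5) is the conclusion of Theorem 2 of Hu & Wang (2024). Inequality (4) is more informative, since its constant is uniform and the factors $s_i$ disappear when the rows are normalized. The last assertion covers, for fixed $C_\theta$ and large $n$, all sparse communities with expected degrees $o(\log n)$.

**Theorem 3 (Strong consistency).** *Assume (i)–(v) and (3), with $\eta_0$ small enough in terms of $c_0$, $c_s$ and $p$. With probability $1-O(1/n)$, there is a permutation $\pi$ of $[K]$ such that*
$$
\pi\{\hat\ell(i)\}=\ell(i)\quad\text{for all }i\in\mathcal G .
$$
*In particular, the proportion of misclassified nodes is at most $\epsilon$.*

This is the conclusion of their Theorem 3, which we read as inheriting the thresholds on $\delta_X$ and $\epsilon$ from their Theorem 2.

### 3.3 Limits of the statements

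**Example 1 (Conditions (i)–(iv) alone are not sufficient).** Take $K=p=3$, $P=I$ and three communities of equal size. Let $\theta_i=(C_\theta\log n/n)^{1/2}$ in communities 1 and 2, for any fixed $C_\theta$, and let $\theta_i=1/n$ in community 3. Let $F_k$ be the point mass at $e_k$. Fix $v\in\mathcal V_2$, and give every other node of $\mathcal V_2$ the mis-specified covariate $e_1$. Then (i)–(iv) hold with $\delta_X=\epsilon=0$.

With probability tending to one, $\bar d>0$ and $d_v\le C_\theta\log n$. Then $Y$ has rank 3, so $\hat\Xi=YW$ for an invertible $W$. Every dense node other than $v$ and its neighbours has $y_i=(\alpha_i+d_i)e_1$. These nodes share one row of $\hat R$, so at least $n/3-d_v-1$ good nodes are misclassified.

The row-wise bound fails too. The second column of $Y$ is nonzero, is supported on $d_v+1$ nodes and lies in the column space of $\hat\Xi$. Hence some row has $\|\hat\Xi_i\|\ge(d_v+1)^{-1/2}$, whereas $\|\Xi_i\|=(3/n)^{1/2}$ for all $i$.

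**Example 2 (The order of $C_1$ is sharp).** Take $K=p=2$, two communities of equal size, $x_i=e_{\ell(i)}$, $P(1,1)=P(1,2)=1$ and $P(2,2)=0$. Let $\theta_i=\theta_{\max}=(C_\theta\log n/n)^{1/2}$ on $\mathcal V_1$ and $\theta_i=\theta_{\max}/C_\theta$ on $\mathcal V_2$, with $C_\theta$ large and fixed. Then (i)–(v) hold with $c_0=1/2$, $c_s=1$ and $\delta_X=\epsilon=0$.

The sparse degrees are independent $\mathrm{Bin}(n/2,\log n/n)$ variables, and each vanishes with probability $\{1+o(1)\}n^{-1/2}$. So, with probability tending to one, there are $i,j\in\mathcal V_2$ with $d_i=0$ and $d_j\ge(\log n)/4$. For these nodes $\alpha_i/\alpha_j\ge5/4$, and estimate (S4) below gives
$$
\|\hat\Xi_i-\hat\Xi_j\|\ge\bigl(c-C/\sqrt{C_\theta}\bigr)/\sqrt n
$$
with absolute constants $c,C>0$. Since $\Xi_i=\Xi_j$, the left side of (5) is at least half of this for every $O$. Thus $C_1$ must be at least of order $\sqrt{C_\theta}$.

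## Supplementary material

Rescaling the covariates changes neither $\hat\Xi$ nor $\Xi$, so we take $R=1$. Positive constants $c$ and $C$ depend only on $c_0$, $c_s$ and $p$, and $a\asymp b$ means $cb\le a\le Cb$. We assume (i)–(v) and (3), with $\eta_0\le1$ small and $n_0$ large.

Write $\Delta=n\theta_{\max}^2$. Then
$$
1\le\log n\le\eta^2\Delta,\qquad |\mathcal V_k\cap\mathcal G|\ge (c_0-\eta^2)n\ge c_0n/2 . \tag{S1}
$$
In particular $\Delta>c_s\log n$. A node attaining $\theta_{\max}$ is therefore dense, and $|\mathcal D|\ge c_0n$.

### S1 The rows of $Y$

Put $B=TM$, so that $\lambda_K(B)\ge c_0^4/2$ by (v). Let $t_i=n\theta_i\theta_{\max}$ on $\mathcal D$, and let $t_i=\alpha_i$, the realized weight, on $\mathcal S$. By the definitions of $T$ and $M$,
$$
t_iB_{\ell(i)}=\sum_{j\in\mathcal D}\omega_{ij}E(x_j)\quad(i\in\mathcal D),\qquad t_iB_{\ell(i)}=\alpha_i\mu_{\ell(i)}\quad(i\in\mathcal S). \tag{S2}
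$$

**Lemma 4 (Concentration of the rows).** *With probability $1-O(1/n)$,*

- *(a) $t_i\asymp\Delta$ for all $i$, and $d_i\le C\log n$ for $i\in\mathcal S$;*
- *(b) $\|y_i-t_iB_{\ell(i)}\|\le C\eta\Delta$ for $i\in\mathcal G$, and $\|y_i\|\le C\Delta$ for $i\notin\mathcal G$.*

*Proof.* For independent $\xi_j\in[-1,1]$ with $\sum_jE(\xi_j^2)\le v$, Bernstein's inequality (Vershynin, 2018, Theorem 2.8.4) gives
$$
\mathrm{pr}\Bigl[\,\Bigl|\sum_j\{\xi_j-E(\xi_j)\}\Bigr|>u\Bigr]\le2\exp\Bigl(-\frac{u^2}{2v+4u/3}\Bigr).
$$
If $v\ge\log n$ and $u=4(v\log n)^{1/2}$, the right side is at most $2n^{-2}$. For each $i$, apply this with $v=n\theta_i\theta_{\max}+\log n$ to $d_i=\sum_jA_{ij}$ and to each coordinate of $\sum_jA_{ij}x_j$. On $\mathcal S$ we have $E(d_i)+u\le C\log n$, and on $\mathcal D$ we have $u\le6\eta\Delta$ by (S1). Hence, outside an event of probability at most $2(p+1)/n$, we have $d_i\le C\log n$ on $\mathcal S$ and
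$$
|d_i-E(d_i)|+\Bigl\|\sum_j\{A_{ij}x_j-E(A_{ij}x_j)\}\Bigr\|\le C\eta\Delta\qquad(i\in\mathcal D). \tag{S3}
$$
Suppose that these bounds and the event in (ii) hold.

*Weights.* Let $i\in\mathcal D$. For another node $j$ in the same community, $\omega_{ii}\le\omega_{ij}/c_0\le1/c_0$. Each row of $T$ is nonnegative and has norm at least $c_0^3$, so its sum is at least $c_0^3$. Therefore
$$
\Delta\ge E(d_i)\ge t_i\sum_kT\{\ell(i),k\}-\omega_{ii}\ge c_0^4\Delta-1/c_0 .
$$
By (S1) and (S3), $d_i\asymp\Delta$ on $\mathcal D$, and so $\bar d\asymp\Delta$. Now (1) gives $\alpha_i\le C\log n$ on $\mathcal D$ and $\alpha_i\asymp\Delta$ on $\mathcal S$. Since $c_0\Delta\le t_i\le\Delta$ on $\mathcal D$, this proves (a).

*Sparse rows.* For $i\in\mathcal S$ we have $\|y_i-\alpha_ix_i\|\le d_i\le C\log n$, so $\|y_i\|\le C\Delta$. If $i$ is also good, then
$$
\|y_i-\alpha_i\mu_{\ell(i)}\|\le C\log n+\alpha_i\delta_X\le C\eta\Delta .
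$$

*Dense rows.* For $i\in\mathcal D$, (S2) and the independence of the network and the covariates give
$$
y_i-t_iB_{\ell(i)}=\alpha_ix_i+\sum_j\{A_{ij}x_j-E(A_{ij}x_j)\}+\sum_{j\in\mathcal S}\omega_{ij}E(x_j)-\omega_{ii}E(x_i).
$$
The four terms have norms at most $C\log n$, $C\eta\Delta$, $\sum_{j\in\mathcal S}\theta_{\max}\theta_j\le c_s\log n$ and $1/c_0$. By (S1), their sum is at most $C\eta\Delta$. ∎

### S2 From rows to singular vectors

*Proof of Lemma 1.* The columns of $Q$ are unit vectors with disjoint supports, and $Z=Q\,\mathrm{diag}(N_1,\dots,N_K)B$. Both claims follow. ∎

**Lemma 5 (Deterministic row-wise perturbation).** *Let the columns of $Q\in\mathbb R^{n\times K}$ be an orthonormal basis of the column space of $Z\in\mathbb R^{n\times p}$. Put $\lambda=\lambda_K(Z)$, and suppose that $\|Y-Z\|\le\lambda/2$. Then there is an orthogonal matrix $O_1$ such that, for every $i$,*
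$$
\|\hat\Xi_i-O_1Q_i\|\le\frac2\lambda\bigl(\|Y_i-Z_i\|+\|Y-Z\|\,\|Q_i\|\bigr).
$$

*Proof.* Weyl's inequality gives $\lambda_K(Y)\ge\lambda-\|Y-Z\|\ge\lambda/2$. Let $\hat U$ and the diagonal matrix $\hat\Lambda$ hold the top $K$ right singular vectors and singular values of $Y$, and put $W=\hat U\hat\Lambda^{-1}$. Then $\hat\Xi=YW$ and $\|W\|\le2/\lambda$. With the $K\times K$ matrix $H=Q'ZW$,
$$
\hat\Xi=QH+(Y-Z)W .
$$
Apply both sides to a unit vector $a$. Since $\|\hat\Xi a\|=1$ and $\|QHa\|=\|Ha\|$, we obtain $\bigl|\|Ha\|-1\bigr|\le\gamma$, where $\gamma=2\|Y-Z\|/\lambda$. So every singular value of $H'$ is within $\gamma$ of $1$. Replacing these singular values by $1$ gives an orthogonal $O_1$ with $\|H'-O_1\|\le\gamma$. Row $i$ of the display now reads
$$
\hat\Xi_i-O_1Q_i=W'(Y_i-Z_i)+(H'-O_1)Q_i ,
$$
and the claim follows. ∎

Work on the event of Lemma 4, and form $Z$, $Q$ and $w_i$ from $t$ and $B$ as in Lemma 1. By Lemma 4(a) and (S1), $N_k\asymp\Delta\sqrt n$. Hence $w_i\asymp n^{-1/2}$ and $\lambda_K(Z)\ge c\Delta\sqrt n$. By Lemma 4(b),
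$$
\|Y-Z\|^2\le\sum_i\|y_i-Z_i\|^2\le Cn\eta^2\Delta^2+C\epsilon n\Delta^2\le Cn\eta^2\Delta^2 .
$$
Lemma 5 therefore applies when $\eta_0$ is small. In terms of the orthonormal vectors $o_k=O_1e_k$, it gives
$$
\|\hat\Xi_i-w_io_{\ell(i)}\|\le C\eta/\sqrt n,\qquad w_i=t_i/N_{\ell(i)}\asymp n^{-1/2}\qquad(i\in\mathcal G). \tag{S4}
$$
Both theorems follow from this estimate.

### S3 Proof of Theorem 2

By (iii), $TM^*$ has rank $K$. Apply Lemma 1 to $\Omega_{\mathcal G}$, with the weights $t^*$, and call the normalized weights $w_i^*$. Two orthonormal bases of the same space differ by an orthogonal matrix, so $\Xi_i=w_i^*O_2e_{\ell(i)}$ on $\mathcal G$ for some orthogonal $O_2$. Take $O=O_1O_2'$ and $s_i=w_i/w_i^*$. Then $s_iO\Xi_i=w_io_{\ell(i)}$, and (S4) is exactly (4).

It remains to bound $s_i$. On dense communities $t=t^*$, so $s_i=1$. Put
$$
\zeta=\max_{i\in\mathcal S}|d_i-E(d_i)|/\log n ,
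$$
with $\zeta=0$ if $\mathcal S$ is empty. By Lemma 4(a), $\zeta\le C$. For $i\in\mathcal S$,
$$
\frac{t_i}{t_i^*}=\frac{\bar d}{E(\bar d)}\cdot\frac{E(d_i)+\log n}{d_i+\log n}.
$$
The first factor does not depend on $i$, and it cancels when the weights are normalized. The second lies between $(1+\zeta)^{-1}$ and $1+\zeta$. Thus $(1+\zeta)^{-2}\le s_i\le(1+\zeta)^2$. It follows that $s_i\in[1/C,C]$ and $|w_i-w_i^*|\le C\zeta/\sqrt n$, so
$$
\max_{i\in\mathcal G}\|\hat\Xi_i-O\Xi_i\|\le C(\eta+\zeta)/\sqrt n .
$$
Since $\zeta\le C\le C\sqrt{C_\theta}\,\eta$, this proves (5).

For the last assertion, put $\kappa=1/\sqrt{C_\theta}$ and $c_*=\kappa\exp(-1-2/\kappa)$. Chernoff's inequality (Vershynin, 2018, Theorem 2.3.1) gives $\mathrm{pr}(d_i\ge u)\le\{\mathrm e\,E(d_i)/u\}^u$ for $u>E(d_i)$. If $E(d_i)\le c_*\log n$ and $u=\kappa\log n$, this is at most $n^{-2}$. So, with probability at least $1-1/n$, both $d_i$ and $E(d_i)$ lie in $[0,\kappa\log n]$ for all $i\in\mathcal S$. Then $\zeta\le\kappa\le\eta$, and (5) holds with $C_1=C$. ∎

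### S4 Proof of Theorem 3

For small $\eta_0$, (S4) shows that $\hat\Xi_i\neq0$ on $\mathcal G$. Nonzero vectors satisfy $\bigl\|a/\|a\|-b/\|b\|\bigr\|\le2\|a-b\|/\|b\|$, so
$$
\|\hat R_i-o_{\ell(i)}\|\le C\eta\le1/8\qquad(i\in\mathcal G).
$$
All rows of $\hat R$ have norm at most $1$. The centres $o_1,\dots,o_K$ therefore have $k$-means cost at most $Cn\eta^2+4\epsilon n\le Cn\eta^2$, and the optimal cost is no larger.

Suppose that some $o_k$ has no optimal centre within distance $1/4$. Then each good node of community $k$ contributes at least $1/64$ to the optimal cost. By (S1) that cost is at least $c_0n/128$, which is impossible for small $\eta_0$.

The $o_k$ are at mutual distance $\sqrt2$, so the $K$ balls of radius $1/4$ around them are disjoint. Each ball thus contains exactly one of the $K$ optimal centres. A good row $\hat R_i$ is within $3/8$ of the centre in the ball around $o_{\ell(i)}$, and at least $\sqrt2-3/8>3/8$ from every other centre. Hence $\hat\ell$ agrees with $\ell$ on $\mathcal G$, up to a permutation. ∎

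## References

Abbe, E., Fan, J. & Wang, K. (2022). An $\ell_p$ theory of PCA and spectral clustering. *Ann. Statist.* **50**, 2359–85.

Abbe, E., Fan, J., Wang, K. & Zhong, Y. (2020). Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.* **48**, 1452–74.

Baranwal, A., Fountoulakis, K. & Jagannath, A. (2021). Graph convolution for semi-supervised classification: improved linear separability and out-of-distribution generalization. arXiv:2102.06966.

Binkiewicz, N., Vogelstein, J. T. & Rohe, K. (2017). Covariate-assisted spectral clustering. *Biometrika* **104**, 361–77.

Cape, J., Tang, M. & Priebe, C. E. (2019). The two-to-infinity norm and singular subspace geometry with applications to high-dimensional statistics. *Ann. Statist.* **47**, 2405–39. Numbering follows arXiv:1705.10735.

Hu, Y. & Wang, W. (2024). Network-adjusted covariates for community detection. *Biometrika* **111**, 1221–40. Statements and numbering follow arXiv:2306.15616.

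Karrer, B. & Newman, M. E. J. (2011). Stochastic blockmodels and community structure in networks. *Phys. Rev. E* **83**, 016107.

Lei, J. & Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *Ann. Statist.* **43**, 215–37.

Lyzinski, V., Sussman, D. L., Tang, M., Athreya, A. & Priebe, C. E. (2014). Perfect clustering for stochastic blockmodel graphs via adjacency spectral embedding. *Electron. J. Statist.* **8**, 2905–22.

Pensky, M. (2024). Davis–Kahan theorem in the two-to-infinity norm and its application to perfect clustering. arXiv:2411.11728.

Qin, T. & Rohe, K. (2013). Regularized spectral clustering under the degree-corrected stochastic blockmodel. *Adv. Neural Inf. Process. Syst.* **26**.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
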